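# Robust Data-Enabled Predictive Control under Bounded Output Noise: Instance-Wise Converse Bounds and Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract—** Robust data-enabled predictive control (DeePC) certifies an upper bound on the cost realized by an unknown linear time-invariant (LTI) plant. We prove a converse that holds for each individual data set. We consider open-loop control over a horizon $N$ with input constraints, exact inputs, output noise strictly inside an energy ball, and a true plant without poles on the unit circle. With Hankel-structured uncertainties, robust DeePC guarantees twice its optimal value for all data-consistent plants in a class specified by a window length and a gain. We show that no method, direct or indirect, can guarantee less than half of that value for an enlarged class. The enlargement adds $4N$ plus a time constant of the plant to the window, and multiplies the gain by a constant that depends only on the noise margin. No excitation or signal-to-noise condition is needed. The proof rests on a two-sided Fundamental Lemma for noisy data. Under an additional condition on the data, we obtain constant-factor optimality within a single class. Examples show that a window enlargement of order $N$ and the assumption on the poles are necessary in general, and that quadratic and 1-norm regularization can lose unbounded factors however they are tuned.

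## I. Introduction

An indirect data-driven controller can use everything that is known about LTI systems. In principle, it can form the set of all causal, time-invariant plants that explain the measurements and optimize against the worst of them. With measurement noise this set is nonconvex, and methods that handle it faithfully are expensive [2]. Direct methods based on the Fundamental Lemma [3], such as DeePC [4], replace it by the column span of a Hankel matrix. They are convex, but they impose neither causality nor time invariance on their predictions. How much is lost in this exchange?

The robust DeePC of Huang, Zhen, Lygeros, and Dörfler [1] makes the question precise. It selects one combination $g$ of data columns before the noise is revealed, and protects it against every admissible noise sequence. For energy-bounded noise with Hankel structure this is a semi-definite program, and without input disturbances the realized cost is at most twice its value. However, most of the noise sequences considered correspond to no plant of the assumed class, and different plants would call for different vectors $g$. The certificate could therefore be far above the best guarantee that the data permit.

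Earlier work mostly bounds performance from above. This includes stability guarantees [5], suboptimality bounds for small noise [6], [7], the robust Fundamental Lemma [8], and set-membership bounds for multi-step predictors [9]. Krishnan and Pasqualetti [10] compare particular direct and indirect designs and point out the need for a technique-agnostic comparison. He et al. [11] derive Cramér–Rao-type lower bounds for stochastic predictive control with state measurements, and compare DeePC with them numerically. In the informativity framework [12], Stevens and Coulson [13] give sufficient conditions for exact prediction without persistency of excitation, and leave noisy data for future work. To our knowledge, no lower bound for arbitrary methods has been shown to match the robust DeePC certificate on each data set.

We prove such a bound for open-loop control with exact inputs. Let $c_{\rm opt}(\ell,\kappa)$ be the value of robust DeePC with an initial window of length $\ell$ and slack weight $\kappa^2\ge1$. Let $c_{\rm best}(\ell,\kappa)$ be the smallest cost that any method can guarantee for the corresponding class of plants. Suppose that the true plant lies in this class and has no poles on the unit circle, and that the noise uses at most a fraction $1-\delta$ of its radius. Then
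$$
\tfrac12\,c_{\rm best}(\ell,\kappa)\ \le\ c_{\rm opt}(\ell,\kappa)\ \le\ 2\,c_{\rm best}\big(\ell+4N+\tau,\ 900\kappa/\delta\big),
$$
where $\tau$ is a time constant of the plant. The left inequality is the guarantee of [1], and the right inequality is new. The constants are large and not optimized, but they do not depend on the horizon, the dimensions, the plant, or the data.

Using duality to find objects that the data cannot distinguish is classical in optimal recovery [14]. The difficulty here is that a dual solution of robust DeePC is not a plant. We turn it into one by means of a causal whitening filter of degree $O(N)$. This step is inspired by the interpolation theorems of Sarason [15] and Leech [16], which do not give the degree bounds that finite data require.

Section II defines the two costs. Section III presents the main results, and Section IV constructs the indistinguishable plants. Section V treats regularized DeePC. Section VI examines the necessity of the restrictions, and Section VII concludes.

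## Notation

We write $[a,b]$ for an integer interval, $e_1$ for the first unit vector, and $\|\cdot\|$ for the Euclidean or spectral norm. A finite signal is extended by zero and identified with $\sum_t x_tz^t$, so that products are convolutions and $z$ is the delay. Coefficients are real except in Appendix A. For a matrix Laurent polynomial $P$, we denote by $\|P\|_F$ the Euclidean norm of all its coefficients, and set $\|P\|_\infty=\max_{|z|=1}\|P(z)\|$.

The *Toeplitz norm* $\|P\|_{(M)}$ is the norm of the map $x\mapsto (Px)_{[1,M]}$. Equivalently,
$$
\|P\|_{(M)}=\max\{\|vP\| : v \text{ a row polynomial},\ \deg v<M,\ \|v\|\le1\}. \tag{1}
$$
It satisfies
$$
\|PP'\|_{(M)}\le\|P\|_{(M)}\|P'\|_\infty,\qquad \|P\|_\infty\le\sqrt{1+d/M}\,\|P\|_{(M)}. \tag{2}
$$
The second inequality is for polynomials of degree at most $d$. It follows by applying $P$ to a complex sinusoid of length $M+d$.

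We use the matrix Fejér–Riesz theorem [17]. If a Laurent polynomial $W$ with powers in $[-d,d]$ is positive definite on the unit circle, then $W=OO^*$ there, for a square polynomial $O$ of degree at most $d$ that is invertible in the closed unit disc. If $W$ has real coefficients, $O$ can be chosen real.

## II. Robust DeePC and the Best Achievable Guarantee

### A. Preliminaries on Plants and Data

A *plant* is a system
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t \tag{3}
$$
of any finite order, with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. It need not be minimal. It is *stable* if $A$ is Schur. A *trajectory* is a signal $w={\rm col}(u,y)$ generated on an interval from some initial state. A *free response* is the output of a trajectory with $u=0$.

Fix the horizon $N\ge1$. The class $\mathcal M(\ell,\kappa)$ consists of the plants whose free responses on $[1-\ell,N]$ all satisfy
$$
\|y_{[1,N]}\|\le\kappa\,\|y_{[1-\ell,0]}\|. \tag{4}
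$$
This is the prior knowledge used in [1] when the inputs are exact. The window length $\ell=T_{\rm ini}$ bounds the lag, and $\kappa$ bounds the gain of the multi-step predictor from past to future outputs.

The offline data $(u^{\rm d},\hat y^{\rm d})$ are given on a finite set $\mathcal I\subset\mathbb Z$, whose maximal intervals are separate experiments. A signal on $\mathcal I$ is a trajectory if it is one on each of these intervals. Let $\mathcal I_L=\{t:[t-L+1,t]\subset\mathcal I\}$. The Hankel matrix $\mathscr H_L(x)$ has the columns $x_{[t-L+1,t]}$ for $t\in\mathcal I_L$.

The online data $(u^{\rm o},\hat y^{\rm o})$ end at time $0$, and are at least as long as every initial window that occurs in a statement. The admissible outputs are
$$
y^{\rm d}(\xi)=\hat y^{\rm d}+\rho\,\xi^{\rm d},\qquad y^{\rm o}(\xi)=\hat y^{\rm o}+\varepsilon\,\xi^{\rm o},\qquad \xi={\rm col}(\xi^{\rm d},\xi^{\rm o}),\quad\|\xi\|\le1,
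$$
where $\rho,\varepsilon\ge0$. This is the structured uncertainty set of [1, Example 1] without input noise.

**Assumption 1.** There are $\delta\in(0,1]$ and $\bar\xi$ with $\|\bar\xi\|\le1-\delta$ such that $(u^{\rm d},y^{\rm d}(\bar\xi))$ and $(u^{\rm o},y^{\rm o}(\bar\xi))$ are the noise-free trajectories of the true plant $\bar\Sigma$.

**Assumption 2.** The state matrix of $\bar\Sigma$ has no eigenvalue on the unit circle.

Bars denote noise-free quantities. Thus $\bar w^{\rm d}$ is the noise-free offline data, $\bar y(u)$ is the true response on $[1,N]$ to $u\in\mathbb R^{mN}$, and $\bar w$ is the true online trajectory continued by $(u,\bar y(u))$.

A *$d$-annihilator* is a $p\times(m+p)$ polynomial $\Gamma=[\Gamma^{\rm u}\ \ \Gamma^{\rm y}]$ of degree at most $d$ such that $(\Gamma w)_d=0$ for every trajectory of $\bar\Sigma$ on $[0,d]$. Left multiplication by a square polynomial of degree at most $j$ yields a $(d+j)$-annihilator. We define two time constants:

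- $\tau$ is the least $d$ for which some $d$-annihilator has all singular values of $\Gamma^{\rm y}(z)$ between $1$ and $2$ on the unit circle.
- For stable $\bar\Sigma$, $\tau_{\rm s}$ is the least $d$ for which some $d$-annihilator has $\|\Gamma^{\rm y}-I\|_\infty\le1/20$.

**Lemma II.1.** *Let $\bar\Sigma$ have order $n\ge1$, and let each eigenvalue have modulus at most $\theta$ or at least $1/\theta$, where $0<\theta<1$. Then $\tau\le n\lceil\ln(21n)/\ln(1/\theta)\rceil$. If $\bar\Sigma$ is stable, the same bound holds for $\tau_{\rm s}$.*

*Proof.* The Cayley–Hamilton theorem gives an $n$-annihilator with output block $\det(I-zA)I_p$. Multiply it by $\det(\sum_{i<j}z^iA^i)$. The result is an $nj$-annihilator with output block $\prod_i(1-\alpha_i^jz^j)I_p$, where the $\alpha_i$ are the eigenvalues.

Choose $j$ with $\theta^j\le1/(21n)$. After division by $\prod_{|\alpha_i|>1}|\alpha_i|^j$, the modulus of the product on the circle lies between $(1-\theta^j)^n\ge20/21$ and $(1+\theta^j)^n\le21/20$. Rescaling proves the first claim. In the stable case the product differs from $1$ by at most $(1+\theta^j)^n-1\le1/20$. ∎

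### B. Review of the Robust DeePC Algorithm

Let $L=\ell+N$. Split $\mathscr H_L(u^{\rm d})$ into its first $\ell$ and last $N$ block rows, $U_{\rm P}$ and $U_{\rm F}$. Split $\mathscr H_L(y^{\rm d}(\xi))$ likewise into $Y_{\rm P}(\xi)$ and $Y_{\rm F}(\xi)$. Let $u_{\rm ini}$ and $y_{\rm ini}(\xi)$ be the last $\ell$ online samples.

The cost is $J(u,y)=u^\top Ru+\|y-r\|^2$ with $R\succeq0$, and the input must lie in a nonempty set $\mathcal U$. Robust DeePC solves
$$
c_{\rm opt}(\ell,\kappa)=\inf_{\substack{U_{\rm P}g=u_{\rm ini}\\ U_{\rm F}g\in\mathcal U}}\ \max_{\|\xi\|\le1}\ J\big(U_{\rm F}g,Y_{\rm F}(\xi)g\big)+\kappa^2\|Y_{\rm P}(\xi)g-y_{\rm ini}(\xi)\|^2 \tag{5}
$$
and applies $u=U_{\rm F}g$. Infima over empty sets are $+\infty$. For polyhedral $\mathcal U$, problem (5) is a semi-definite program [1, Sec. IV-D].

### C. The Benchmark

Let $\mathcal Y(\ell,\kappa;u)$ be the set of responses to $u$ that the data cannot exclude. That is, $y\in\mathcal Y(\ell,\kappa;u)$ if there are a plant in $\mathcal M(\ell,\kappa)$ and a $\xi$ with $\|\xi\|\le1$ such that both of the following are trajectories of that plant:

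- the offline signal $(u^{\rm d},y^{\rm d}(\xi))$;
- the signal $(u_{\rm ini},y_{\rm ini}(\xi))$ continued by $(u,y)$.

The best achievable guarantee is
$$
c_{\rm best}(\ell,\kappa)=\inf_{u\in\mathcal U}\ \sup_{y\in\mathcal Y(\ell,\kappa;u)}J(u,y). \tag{6}
$$
No rule for choosing an input sequence from these data can guarantee less, whatever its computational cost. We write $\mathcal Y^{\rm s}(\ell;u)$ and $c^{\rm s}_{\rm best}(\ell)$ when only the stable plants in $\mathcal M(\ell,1)$ are admitted.

## III. Converse Guarantees for Robust DeePC

Throughout Sections III and IV, Assumptions 1 and 2 hold and $\bar\Sigma\in\mathcal M(\ell,\kappa)$ with $\kappa\ge1$. We set
$$
\ell'=\ell+4N+\tau,\qquad \kappa'=900\kappa/\delta .
$$

### A. A Fundamental Lemma for Noisy Data

As in [1], let $\mathscr M_L(g)$ be the Toeplitz matrix whose rows are $L$ consecutive shifts of $g$, where $g$ is extended by zero outside $\mathcal I_L$. Then
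$$
\mathscr H_L(x)g=(\mathscr M_L(g)\otimes I)x,\qquad \|\mathscr M_L(g)\|=\Big\|\sum_tg_tz^{-t}\Big\|_{(L)}.
$$
The cost of representing the true trajectory by the data is
$$
E_\ell(u)=\inf\big\{\|\bar Y_{\rm P}g-\bar y_{\rm ini}\|+\rho\|\mathscr M_L(g)\| \ :\ U_{\rm P}g=u_{\rm ini},\ U_{\rm F}g=u\big\}. \tag{7}
$$
This number, which may be infinite, controls from both sides how well the response can be predicted.

**Theorem III.1 (Two-sided Fundamental Lemma).** *Under the standing assumptions, the following hold for every $u$.*

*(i) Every $y\in\mathcal Y(\ell,\kappa;u)$ satisfies $\|y-\bar y(u)\|\le3\kappa(E_\ell(u)+\varepsilon)$.*

*(ii) For every $\eta<3\kappa(E_\ell(u)+\varepsilon)$, there is an $e$ with $\|e\|\ge\eta$ such that both $\bar y(u)+e$ and $\bar y(u)-e$ belong to $\mathcal Y(\ell',\kappa';u)$.*

*Proof.* Part (ii) is proved in Section IV. For (i), let $g$ be feasible in (7), and let $y\in\mathcal Y(\ell,\kappa;u)$ arise from the noise $\xi$. The Hankel columns are trajectories of the corresponding plant. Their combination with coefficients $g$ has the same input as the online trajectory, so the difference is a free response. By (4),
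$$
\|Y_{\rm F}(\xi)g-y\|\le\kappa\|Y_{\rm P}(\xi)g-y_{\rm ini}(\xi)\|. \tag{8}
$$
Next, every $\xi$ with $\|\xi\|\le1$ satisfies
$$
\left\|\begin{bmatrix}Y_{\rm F}(\xi)g-\bar y(u)\\ \kappa\,(Y_{\rm P}(\xi)g-y_{\rm ini}(\xi))\end{bmatrix}\right\|\le2\kappa\big(\|\bar Y_{\rm P}g-\bar y_{\rm ini}\|+\rho\|\mathscr M_L(g)\|+\varepsilon\big). \tag{9}
$$
Indeed, at $\xi=\bar\xi$ the left side is at most $\sqrt2\kappa\|\bar Y_{\rm P}g-\bar y_{\rm ini}\|$, by (8) for the true plant. Passing from $\bar\xi$ to $\xi$ moves ${\rm col}(Y_{\rm P},Y_{\rm F})g$ by at most $2\rho\|\mathscr M_L(g)\|$ and moves $y_{\rm ini}$ by at most $2\varepsilon$.

By (8), $\|y-\bar y(u)\|$ is at most $\sqrt2$ times the left side of (9). Taking the infimum over $g$ proves (i). ∎

For $\rho=\varepsilon=0$, we have $E_\ell(u)=0$ exactly when the true trajectory lies in the span of the Hankel matrix. Part (i) is then the usual statement that such trajectories are predictable. Part (ii) says that a trajectory with no good representation by Hankel columns cannot be predicted well over $\mathcal M(\ell',\kappa')$ by any method.

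### B. Near-Optimality of the Certificate

**Theorem III.2 (Converse guarantee).** *Under the standing assumptions,*
$$
\tfrac12\,c_{\rm best}(\ell,\kappa)\le c_{\rm opt}(\ell,\kappa)\le2\,c_{\rm best}(\ell',\kappa'). \tag{10}
$$
*In particular, the realized cost of a minimizer of (5) is at most $4c_{\rm best}(\ell',\kappa')$.*

*Proof.* Let $g$ be feasible in (5), let $u=U_{\rm F}g$, and let $y\in\mathcal Y(\ell,\kappa;u)$. By (8), $J(u,y)$ is at most twice the objective of (5) at $g$. This is the argument of [1]. It gives the first inequality and bounds the realized cost by $2c_{\rm opt}(\ell,\kappa)$.

By (9) and the triangle inequality,
$$
\sqrt{c_{\rm opt}(\ell,\kappa)}\le\Omega(\ell,\kappa):=\inf_{u\in\mathcal U}\Big\{\sqrt{J(u,\bar y(u))}+2\kappa(E_\ell(u)+\varepsilon)\Big\}. \tag{11}
$$
The parallelogram identity gives
$$
\max_\pm J(u,\bar y(u)\pm e)\ge J(u,\bar y(u))+\|e\|^2\ge\tfrac12\Big(\sqrt{J(u,\bar y(u))}+\|e\|\Big)^2 .
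$$
Theorem III.1(ii) therefore yields
$$
\Omega(\ell,\kappa)^2\le2c_{\rm best}(\ell',\kappa'), \tag{12}
$$
which completes the proof. ∎

The plants behind (10) may be unstable even when $\bar\Sigma$ is stable. The next result gives a converse against a competitor who knows that the plant is stable and has gain at most one.

**Theorem III.3 (Stable plants).** *If in addition $\bar\Sigma$ is stable, then*
$$
c_{\rm opt}(\ell,\kappa)\le(6100\,\kappa/\delta)^2\,c^{\rm s}_{\rm best}(\ell+3N+\tau_{\rm s}).
$$

*Proof.* See Appendix B. ∎

### C. Optimality within a Single Class

The two sides of (10) refer to different classes. Under either of two conditions, they can be made to refer to the same one.

For the second condition, form the noise-free Hankel matrices of depth $3(\ell'+N)$, with the last $N$ block rows as the future. Let $\Pi$ be the orthogonal projector onto $\ker{\rm col}(U_{\rm P},\bar Y_{\rm P})$, and set
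$$
\sigma=\min_{\|\nu\|=1}\|\nu^\top U_{\rm F}\Pi\|.
$$
This measures the excitation in the future inputs that the past does not explain.

**Corollary III.4.** *Under the standing assumptions, let $\gamma\ge1$ and suppose that one of the following holds:*

*(a) $c_{\rm opt}(\ell',\kappa')\le\gamma^2c_{\rm opt}(\ell,\kappa')$;*

*(b) the noise-free online past is zero, $\ell\ge N$, $\sigma>0$, and $\|\mathscr H_N(u^{\rm d})\|\le\gamma\sigma$.*

*Then, for an absolute constant $C_0$,*
$$
\tfrac12c_{\rm best}(\ell',\kappa')\le c_{\rm opt}(\ell',\kappa')\le(C_0\gamma/\delta)^2\,c_{\rm best}(\ell',\kappa').
$$

*Proof.* See Appendix C. ∎

Condition (a) can be checked by solving (5) twice. It can also fail only for a limited number of windows. Extending $g$ by zeros shows that $c_{\rm opt}$ is nondecreasing in the window length. Suppose that $c_{\rm opt}(\cdot,\kappa')$ grows by a total factor $G$ over a range of windows. Telescoping along the residue classes modulo $4N+\tau$ shows that (a) with $\gamma=2$ fails for at most $(4N+\tau)\log_4G$ pairs $(\ell,\ell')$ in that range.

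Condition (b) covers a reference change from rest with well-excited data. For example, let a stable controllable plant be driven by independent standard Gaussian inputs in one experiment. The past data are linear functions of a state and the past inputs, which have nonsingular covariance and are independent of the future inputs. By the ergodic theorem, $\|\mathscr H_N(u^{\rm d})\|/\sigma\to1$ almost surely as the experiment grows.

## IV. Construction of Indistinguishable Plants

### A. Two Properties of the Toeplitz Norm

**Lemma IV.1 (Dual norm).** *Let $Z$ be a matrix signal, $\mathcal J\subset\mathbb Z$ a finite set, and $\beta\ge0$. Suppose that*
$$
\Big|\sum_{t\in\mathcal J}{\rm tr}(k_{-t}^\top Z_t)\Big|\le\beta\|k\|_{(M)}
$$
*for every $k$ of the same size as $Z$ that is supported on $-\mathcal J$. Then $Z=\beta VX$ on $\mathcal J$, for a matrix polynomial $V$ and a matrix signal $X$ with $\deg V<M$, $\|V\|_F\le1$, and $\|X\|_F\le1$.*

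*Proof.* We may assume $\beta=1$. The norm $\|k\|_{(M)}$ is the spectral norm of the bilinear form $(v,x)\mapsto(vkx)_0$, where $\deg v<M$ and $x$ has a fixed finite support. Extend the functional to all bilinear forms on these spaces by the Hahn–Banach theorem.

The dual of the spectral norm is the nuclear norm. Hence the functional equals $\sum_is_i(v_ikx_i)_0$, with unit vectors $v_i,x_i$ and weights $s_i\ge0$ of sum at most one. Comparing coefficients of $k$ gives $Z=\sum_is_iv_i^\top x_i^\top$ on $\mathcal J$. Take the $\sqrt{s_i}v_i^\top$ as the columns of $V$ and the $\sqrt{s_i}x_i^\top$ as the rows of $X$. ∎

A polynomial with $\|V\|_F\le1$ can have Toeplitz norm as large as $\sqrt M$. The next lemma removes this factor with a short causal filter, while keeping a prescribed final sample of any given signal visible. It is the reason why our constants do not depend on the horizon.

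**Lemma IV.2 (Causal whitening).** *Let $M\ge1$ and $t_0\in\mathbb Z$. Let $V$ be a matrix polynomial of any degree with $d$ rows and $\|V\|_F\le1$, and let $Z$ be a $d\times d$ signal. There is a $d\times d$ polynomial $\Psi$ of degree at most $2M$ such that*
$$
\|\Psi V\|_{(M)}\le1,\qquad\|(\Psi Z)_{[t_0-M+1,t_0]}\|_F\ge|{\rm tr}\,Z_{t_0}|/20 .
$$

*Proof.* See Appendix A. ∎

### B. Exact and Approximate Annihilators

The predictor supplied by (4) need not be shift invariant. We first replace it by one that is.

**Proposition IV.3.** *There is an $(\ell+3N)$-annihilator $\Gamma_1$ with $\Gamma_1^{\rm y}=I-z^Nk_1$, where $k_1$ is a polynomial with $\|k_1\|_{(N)}\le40\kappa$.*

*Proof.* Let $d=\ell+2N$. Let $\mathcal K$ be the affine set of $p\times p$ polynomials $k$ of degree less than $d$ such that $(ky)_0=y_N$ for every free response $y$ of $\bar\Sigma$ on $[1-d,N]$. It is nonempty by (4).

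Let $k_1$ minimize $\|\cdot\|_{(N)}$ over $\mathcal K$. By duality, some linear functional of dual norm at most one equals $\|k_1\|_{(N)}$ throughout $\mathcal K$. It is a linear combination of the constraints, and so has the form $k\mapsto\sum_{i=1}^p((ky^i)_0)_i$ for free responses $y^1,\dots,y^p$.

Let $Z$ have the rows $(y^i)^\top$, so that ${\rm tr}\,Z_N=\|k_1\|_{(N)}$. Lemma IV.1 gives $Z=VX$ on $[1-d,0]$ with $\deg V<N$. Take $\Psi$ from Lemma IV.2 with $M=t_0=N$. Since $\deg(\Psi V)\le3N$, (2) gives $\|\Psi V\|_\infty\le2$.

On $[1-\ell,N]$ the rows of $\Psi Z$ are linear combinations of shifted free responses, so (4) applies to them. Therefore
$$
\tfrac1{20}\|k_1\|_{(N)}\le\|(\Psi Z)_{[1,N]}\|_F\le\kappa\|(\Psi VX)_{[1-\ell,0]}\|_F\le2\kappa .
$$
Finally, on trajectories over $[1-d,N]$, the vector $y_N-(k_1y)_0$ vanishes when the input does. It is thus a linear function of the input, which defines $\Gamma_1^{\rm u}$. ∎

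Next we obtain from (7) a relation that is nearly satisfied by the offline data but violated by the online trajectory.

**Proposition IV.4.** *Fix $u$, an integer $M\ge1$, and $0\le E_0<E_\ell(u)$. There are row polynomials $\lambda=[\lambda^{\rm u}\ \ z^N\mu]$ and $\phi$ of degree less than $L+2M$, where $\mu$ is a polynomial, and a signal $x$ with $\|x\|\le1$, such that*
$$
\|[z^N\mu\ \ \phi]\|_{(M)}\le1, \tag{13a}
$$
$$
\lambda\bar w^{\rm d}=\rho\,\phi x\quad\text{on }\mathcal I_{L+2M}, \tag{13b}
$$
$$
\|(\lambda\bar w)_{[N-M+1,N]}\|\ge E_0/30. \tag{13c}
$$

*Proof.* Let $U={\rm col}(U_{\rm P},U_{\rm F})$ and $u'={\rm col}(u_{\rm ini},u)$. The function
$$
\mathcal N(a,b)=\inf\{\|\bar Y_{\rm P}g-b\|+\rho\|\mathscr M_L(g)\|:Ug=a\}
$$
is a seminorm on ${\rm im}\,U\times\mathbb R^{p\ell}$. There is a linear functional $\Lambda$ on the whole space with $|\Lambda|\le\mathcal N$ on this subspace and $\Lambda(u',\bar y_{\rm ini})\ge E_0$. If $u'\in{\rm im}\,U$, this is the Hahn–Banach theorem. Otherwise, scale a functional that vanishes on the subspace but not at $(u',\bar y_{\rm ini})$.

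Regard $\Lambda$ as a functional of signals on $[1-\ell,N]$ that ignores the future outputs. It has the form $w\mapsto(\lambda_0w)_N$, with $\lambda_0=[\lambda_0^{\rm u}\ \ z^N\mu_0]$ of degree less than $L$. From $\mathcal N(0,b)\le\|b\|$ we get $\|\mu_0\|\le1$. From $\mathcal N(Ug,\bar Y_{\rm P}g)\le\rho\|\mathscr M_L(g)\|$ we get
$$
\Big|\sum_{t\in\mathcal I_L}g_t(\lambda_0\bar w^{\rm d})_t\Big|\le\rho\|\mathscr M_L(g)\|\quad\text{for all }g .
$$
By Lemma IV.1, $\lambda_0\bar w^{\rm d}=\rho\phi_0x$ on $\mathcal I_L$, where $\deg\phi_0<L$ and $\|\phi_0\|,\|x\|\le1$.

Apply Lemma IV.2 with $d=1$, $V=[z^N\mu_0\ \ \phi_0]/\sqrt2$, $Z=\lambda_0\bar w$, and $t_0=N$. Since $20\sqrt2<30$, the polynomials $\lambda=\Psi\lambda_0/\sqrt2$ and $\phi=\Psi\phi_0/\sqrt2$ satisfy (13). ∎

### C. From Polynomials to Plants

Let $\Gamma=[\Gamma^{\rm u}\ \ P]$ be any $p\times(m+p)$ polynomial of degree at most $d\ge1$, with $P(0)$ invertible. Normalize it so that $P(0)=I$, and denote its coefficients by $\Gamma^{(j)}$. The observer form
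$$
\Gamma^{(0)}w_t=x^1_t,\qquad x^j_{t+1}=x^{j+1}_t-\Gamma^{(j)}w_t\quad(1\le j\le d),\qquad x^{d+1}=0,
$$
defines a plant $\Sigma(\Gamma)$. Its initial state can produce any first $d$ samples. Its trajectories on an interval are therefore exactly the signals with $(\Gamma w)_t=0$ whenever $[t-d,t]$ lies in the interval. It is stable if $P$ is invertible in the closed unit disc.

For the original $P$, define the matrices $H$ and $T$ by
$$
(Py)_{[1,N]}=Hy_{[1-d,0]}+Ty_{[1,N]}.
$$
Then $\|[H\ \ T]\|=\|P\|_{(N)}$. We use three consequences of the equation $\Gamma w=0$:

- The plant $\Sigma(\Gamma)$ belongs to $\mathcal M(d,\|T^{-1}H\|)$.
- Changing the past outputs by $v$ changes its response by $-T^{-1}Hv$.
- From the true past on $[1-d,0]$, its response to $u$ is $\bar y(u)+e$, where
$$
e=-T^{-1}(\Gamma\bar w)_{[1,N]}. \tag{14}
$$

### D. Proof of Theorem III.1(ii)

If $\eta\le0$, take $e=0$. Otherwise, $\eta<6\kappa E_\ell(u)$ or $\eta<6\kappa\varepsilon$. Let $\Gamma_1$ be as in Proposition IV.3, and let $\Gamma_2$ be an annihilator from the definition of $\tau$. All plants below are formed with $d=\ell'$.

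*Case 1: $\eta<6\kappa E_\ell(u)$.* Apply Proposition IV.4 with $M=N$ and $E_0=\eta/(6\kappa)$. Set $s=180\kappa$ and
$$
F_1=I-z^Nk_1+s\,e_1z^N\mu,\qquad F_2=(s/\delta)\,e_1\phi,\qquad F=[F_1\ \ F_2].
$$
Then $\deg F\le\ell+3N$, and (13a) gives
$$
\|F\|_{(N)}\le1+40\kappa+s/\delta\le221\kappa/\delta.
$$
By the Fejér–Riesz theorem, there is a square polynomial $k$ of degree at most $\ell+3N$ with $kk^*=I+2FF^*$ on the circle. By (1) and Parseval's identity, $\|k\|_{(N)}\le1+\sqrt2\|F\|_{(N)}$. Define
$$
\Gamma=\Gamma_1+z^Nk\,\Gamma_2+s\,e_1\lambda . \tag{15}
$$
The first two terms are $\ell'$-annihilators. The third changes the response, and the second allows a small output perturbation to hide this change in the offline data. The output block of $\Gamma$ is $P=F_1+z^Nk\Gamma_2^{\rm y}$. We verify three properties of $\Sigma(\Gamma)$.

*It belongs to $\mathcal M(\ell',\kappa')$.* Since $z^N$ divides $P-I$, we have $T=I$. Moreover,
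$$
\|H\|\le\|P\|_{(N)}\le\|F\|_{(N)}+2\|k\|_{(N)}\le2+(1+2\sqrt2)\,221\kappa/\delta\le\kappa'.
$$

*It explains the data.* At each point of the circle, every nonzero complex row vector $v$ satisfies
$$
\|vk\|>\sqrt2\,\|vF\|\ge\|vF_1\|+\|vF_2\|.
$$
The singular values of $\Gamma_2^{\rm y}$ are at least one, so $\|vP\|\ge\|vk\|-\|vF_1\|>\|vF_2\|$. Thus $P$ is invertible on the circle and $\|P^{-1}F_2\|_\infty\le1$.

The Fourier coefficients of $-\delta P^{-1}F_2x$ therefore form a real two-sided sequence $\zeta$ with $\|\zeta\|\le\delta$ and $P\zeta=-se_1\phi x$. By (13b), on $\mathcal I_{\ell'+1}$ we have
$$
\Gamma\big(\bar w^{\rm d}+{\rm col}(0,\rho\zeta)\big)=s\rho\,e_1\phi x+\rho P\zeta=0 .
$$
Only values of $\zeta$ on $\mathcal I$ enter these equations. Hence $\Sigma(\Gamma)$ generates the offline data for $\xi=\bar\xi+{\rm col}(\zeta|_{\mathcal I},0)$. This noise has norm at most one and leaves the online past at its true value.

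*Its response is far from the true one.* By (14), $e=-s(e_1\lambda\bar w)_{[1,N]}$. By (13c), $\|e\|\ge sE_0/30=\eta$.

Thus $\bar y(u)+e\in\mathcal Y(\ell',\kappa';u)$. Repeating the construction with $(-\lambda,-\phi)$ gives $\bar y(u)-e$.

*Case 2: $\eta<6\kappa\varepsilon$.* The polynomials $\Gamma_\pm=\Gamma_1\pm(6\kappa/\delta)z^N\Gamma_2$ are $\ell'$-annihilators, so both plants $\Sigma(\Gamma_\pm)$ generate the true trajectories. They have $T=I$ and $\|H_\pm\|\le52\kappa/\delta\le\kappa'$. Also,
$$
\|H_+-H_-\|=(12\kappa/\delta)\|\Gamma_2^{\rm y}\|_{(N)}\ge12\kappa/\delta .
$$
One of the two plants therefore has $\|H\|\ge6\kappa/\delta$. Add to the last $\ell'$ samples of $\bar\xi^{\rm o}$ a leading right singular vector of this $H$, scaled by $\pm\delta$. The noise remains admissible, and the responses are $\bar y(u)\pm e$ with $\|e\|\ge6\kappa\varepsilon>\eta$. ∎

## V. Conservativeness Induced by Regularization

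In [1], the unstructured and column-wise uncertainty sets are related to the regularizers $\lambda_g\|g\|^2$ and $\lambda_g\|g\|_1$. Theorem III.1 singles out $\|\mathscr M_L(g)\|$ instead. The difference affects the realized cost, and tuning cannot remove it.

**Proposition V.1.** *For every $N$, there is an instance satisfying Assumptions 1 and 2 with $\delta=1/2$ on which quadratically regularized DeePC, for every $\lambda_g>0$, realizes at least $N/57$ times the realized cost of (5). For 1-norm regularization, there are such instances with an arbitrarily large ratio at fixed $N$.*

*Proof.* Take the scalar plant $y=u$, with $\ell=0$, $\varepsilon=0$, $R=0$, $\mathcal U=\mathbb R^N$, and $r=\mathbf 1_N$. Regularized DeePC minimizes $\|Y_{\rm F}(0)g-r\|^2$ plus the regularizer. The realized cost of (5) is its objective at $\bar\xi$, which is at most $c_{\rm opt}$.

Use two experiments. The first has constant input $1$ and yields one column. The second has constant input $\beta$ and yields $n_c$ columns. Fix $\eta\in(0,1]$.

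*Quadratic regularization.* Let $n_c=N$ and $\beta=N^{-1/2}$. The first experiment is measured exactly, and the outputs of the second are measured as $(1+\eta)\beta$. Set $\rho=3\eta$, which exceeds twice the noise norm. Selecting the first column shows that $c_{\rm opt}\le\rho^2$.

Here $Y_{\rm F}(0)=\mathbf 1_Nc^\top$ for a vector $c$, and the regularized minimizer is $\theta c/\|c\|^2$ for some $\theta\in(0,1)$. Each input sample is then
$$
\theta\,\frac{2+\eta}{1+(1+\eta)^2}\le1-\frac{2\eta}5 .
$$
The realized cost is at least $4N\eta^2/25\ge N\rho^2/57$.

*1-norm regularization.* Let $\beta=1/2$. The second experiment is measured exactly, and the outputs of the first are measured as $1+\eta$. Set $\rho=2\eta\sqrt N$. The regularized minimizer uses only the largest column, with a coefficient of at most $1/(1+\eta)$. Its realized cost is at least $N\eta^2/4=\rho^2/16$.

In (5), give each column of the second experiment the weight $2/n_c$. Then $c_{\rm opt}\le\rho^2N\|g\|^2=4N\rho^2/n_c$, so the ratio is at least $n_c/(64N)$. ∎

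## VI. Necessity of the Restrictions

**Example 1 (The window must grow by at least $N-1$).** Take the scalar plant $y=u$ with exact data, $\rho=\varepsilon=0$, zero online past, $R=0$, $\mathcal U=\mathbb R^N$, and $r\ne0$. Let $0\le d\le\ell+N-2$. The experiments are the $d+1$ unit inputs of length $d+1$, together with one zero experiment of length $L$.

The only Hankel column of depth $L$ is zero, so $c_{\rm opt}(\ell,\kappa)=\|r\|^2$. On the other hand, every consistent plant in $\mathcal M(d,\tilde\kappa)$ has all signals $(v,v)$ of length $d+1$ as trajectories. Its next output is determined by the last $d$ samples and the current input, so its response is $y=u$ by induction. Hence $c_{\rm best}(d,\tilde\kappa)=0$ for every $\tilde\kappa\ge1$. This is the weaving effect also exploited in [13].

**Example 2 (Assumption 2 cannot be dropped).** Take the scalar integrator with $N=\ell=\kappa=\rho=r=1$, $\varepsilon=0$, and $\mathcal U=\mathbb R$. Offline and online, all inputs are $0$ and all outputs are measured without error as $1$. There is one experiment, on $[1,n_d]$. With $s=\sum_tg_t$, the objective of (5) is at least
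$$
(s-1)^2+\|g\|^2\ge(s-1)^2+s^2/n_d\ge1/(n_d+1).
$$

Now fix any $d\ge1$ and $\tilde\kappa\ge1$. The free responses of a consistent plant in $\mathcal M(d,\tilde\kappa)$ obey $ay=0$, where $a=1-\sum_{j=1}^dk_jz^j$ and $\|k\|\le\tilde\kappa$. Its response to $u=0$ is $1-a(1)$.

Write $a=a(1)+(1-z)b$, where $\|b\|$ is bounded in terms of $d$ and $\tilde\kappa$. Summing the data equations gives
$$
a(1)\sum_{t=d+1}^{n_d}(1+\xi^{\rm d}_t)=(b\xi^{\rm d})_d-(b\xi^{\rm d})_{n_d}.
$$
Hence $a(1)=O(1/n_d)$ uniformly, and $c_{\rm best}(d,\tilde\kappa)=O(1/n_d^2)$. No fixed enlargement of the class restores (10).

## VII. Conclusions

For exact inputs, energy-bounded output noise with a margin, and plants without poles on the unit circle, the certificate of Hankel-structured robust DeePC is also a lower bound on what any method can guarantee. This holds for each data set, up to a factor of two, an additive enlargement of the window, and a margin-dependent enlargement of the gain. In this sense, choosing $g$ before the noise and ignoring causality cost only a constant. What robust DeePC can fail to exploit is the knowledge that the lag is shorter than $\ell+4N+\tau$.

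The results concern the open-loop cost with input constraints. Sharp constants, noisy inputs, output constraints, and receding-horizon operation are not treated here.

## Appendix A: Proof of Lemma IV.2

Integrals are over the unit circle with normalized measure. Smoothing a weight at the scale $1/M$ is a standard device in weighted polynomial approximation [18], and the kernels below are of Fejér–Korovkin and de la Vallée Poussin type.

*Step 1: A slowly varying weight.* Let $s=(M+1)/10$ and $a=s/(1+s)$. Define
$$
\omega(z)=\frac{1-a^2}{|1-az|^2},\qquad h(z)=1+s|1-z| .
$$
On the circle, $|1-az\eta|\le|1-az|\,h(\eta)$. Hence $\omega(z)\le h(\eta)^2\omega(z\eta)$. Also, $h(\theta\eta)\le h(\theta)h(\eta)$. Set
$$
W(z)=\frac{I}{100d}+\int\omega(z\bar\zeta)\,V(\zeta)V(\zeta)^*\,d\zeta .
$$
This is a positive definite Laurent polynomial. Its Fejér–Riesz factor $O$ satisfies $\|O\|_F^2=\int{\rm tr}\,W\le1.01$. Since $W(z)\preceq h(\eta)^2W(z\eta)$,
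$$
\|O(z\eta)^{-1}O(z)\|\le h(\eta). \tag{16}
$$

*Step 2: The weight dominates $V$.* The polynomials $1$ and $z^{j-1}(z-a)/\sqrt{1-a^2}$, $j\ge1$, are orthonormal for $\omega$. Expand a vector polynomial $f$ of degree at most $3M$ in this basis. The Cauchy–Schwarz inequality gives
$$
\|f(1)\|^2\le\Big(1+3M\,\frac{1-a}{1+a}\Big)\int\|f\|^2\omega\le16\int\|f\|^2\omega .
$$
Let $q$ be a row polynomial of degree at most $3M$. Apply this bound to $f(z)=q(z\zeta)V(\zeta)$ and integrate over $\zeta$. The result is $\|qV\|^2\le16\int qWq^*=16\|qO\|^2$. By (1), every complex polynomial $\Psi$ of degree at most $2M$ satisfies
$$
\|\Psi V\|_{(M)}\le4\|\Psi O\|_\infty. \tag{17}
$$

*Step 3: Two kernels.* Let
$$
b(z)=\sqrt{\frac2{M+1}}\ \sum_{j=0}^{M-1}\sin\frac{\pi(j+1)}{M+1}\,z^j .
$$
Then $\|b\|=1$ and $\|(1-z)b\|=2\sin\frac{\pi}{2(M+1)}\le\frac\pi{M+1}$. Moreover, $b(1)\ge\|b\|^2/\max_jb_j\ge\sqrt{(M+1)/2}$. It follows that $\|bh\|_{L^2}\le\beta:=1+\pi/10$.

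The kernel $|b|^2$ has integral one, has no Fourier coefficients of order $M$ or higher, and satisfies $\int|b|^2h\le\beta$. The kernel
$$
G(z)=z^{1-M}\,b(z)\,(1+z+\dots+z^{2M-2})/b(1)
$$
has coefficients $G_j=1$ for $0\le j<M$ and $G_j=0$ for $j>2M-2$. By the Cauchy–Schwarz inequality,
$$
\int|G|h\le\beta\sqrt{2M-1}/b(1)\le2\beta.
$$

*Step 4: An exact factorization of the identity.* Let $\Phi$ consist of the first $M$ Taylor terms of $O$, and define
$$
\Xi(z)=\int G(\bar\eta)\,O(z\eta)^{-1}d\eta=\sum_{j\ge0}G_j\,(O^{-1})_j\,z^j .
$$
Then $\deg\Xi\le2M$, and $z^M$ divides $\Phi\Xi-I$. Averaging over rotations removes this remainder:
$$
\int|b(\theta)|^2\,\Phi(z\theta)\,\Xi(z\theta)\,d\theta=I. \tag{18}
$$
By (16), $\|\Xi(z\theta)O(z)\|\le2\beta h(\theta)$ on the circle. By (17), the polynomials $\Psi_\theta(z)=\Xi(z\theta)/(8\beta h(\theta))$ therefore satisfy $\|\Psi_\theta V\|_{(M)}\le1$.

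Multiply (18) on the right by $Z$ and take the trace at time $t_0$. Since $\deg\Phi<M$ and $\|\Phi\|_F\le\|O\|_F$, we obtain
$$
|{\rm tr}\,Z_{t_0}|\le8\beta^2\sqrt{1.01}\ \max_\theta\|(\Psi_\theta Z)_{[t_0-M+1,t_0]}\|_F .
$$
At a maximizing $\theta$, the coefficientwise real or imaginary part of $\Psi_\theta$ retains at least a fraction $1/\sqrt2$ of the last norm. Call this part $\Psi$. Since $V$ is real, $\|\Psi V\|_{(M)}\le1$. Finally, $8\beta^2\sqrt{2.02}<20$. ∎

## Appendix B: Proof of Theorem III.3

Let $d=\ell+3N+\tau_{\rm s}$, and let $\Gamma_3$ be an annihilator from the definition of $\tau_{\rm s}$. Fix $u$, and let $S$ be the supremum of $\sqrt{J(u,y)}$ over $y\in\mathcal Y^{\rm s}(d;u)$. Any two elements of this set are at distance at most $2S$.

*Online noise.* Take $\Gamma=a\Gamma_3$ with $a=1+z^N/2$. By the maximum principle, $\Gamma_3^{\rm y}$ is invertible in the closed disc, so $\Sigma(\Gamma)$ is stable. Its output block satisfies $\|P-aI\|_{(N)}\le\sqrt5/40<0.06$. Thus $\|T-I\|\le0.06$ and $0.44\le\|H\|\le0.56$, which gives $0.4\le\|T^{-1}H\|\le1$.

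This plant generates the true trajectories, so $\bar y(u)\in\mathcal Y^{\rm s}(d;u)$. Perturbing the online noise by a vector of norm $\delta$ can move its response by at least $0.4\delta\varepsilon$. Hence
$$
\sqrt{J(u,\bar y(u))}\le S,\qquad\varepsilon\le5S/\delta .
$$

*Offline noise.* For $0\le E_0<E_\ell(u)$, apply Proposition IV.4 with $M=N$, and put $V=[z^N\mu\ \ \phi]$. Now let $a$ be the Fejér–Riesz factor of $1+VV^*/4$. It satisfies
$$
\deg a\le\ell+3N,\qquad \|1/a\|_\infty\le1,\qquad \|V/a\|_\infty\le2,\qquad \|a\|_{(N)}\le\sqrt5/2.
$$
Take $\Gamma=a\Gamma_3+(\delta/40)\,e_1\lambda$. Its output block is $P=a\tilde P$, where $\tilde P$ is analytic in the closed disc and $\|\tilde P-I\|_\infty\le1/10$. Hence $\Sigma(\Gamma)$ is stable, and $\|P\|_{(N)}\le1.23$.

The matrix $T^{-1}$ is a finite section of the causal filter $P^{-1}$, so $\|T^{-1}\|\le10/9$. Consequently,
$$
1+\|T^{-1}H\|^2=\|T^{-1}[H\ \ T]\|^2<2,
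$$
and $\Sigma(\Gamma)\in\mathcal M(d,1)$.

As in Section IV-D, this plant explains the offline data with the additional noise $\zeta=-(\delta/40)\tilde P^{-1}e_1(\phi/a)x$, whose norm is at most $\delta$. By (13c) and (14), its response differs from $\bar y(u)$ by at least $\delta E_0/(40\cdot30\cdot1.23)\ge\delta E_0/1500$. Therefore $E_\ell(u)\le3000S/\delta$.

The expression in braces in (11) is thus at most $(1+6010\kappa/\delta)S$. Taking the infimum over $u\in\mathcal U$ proves the theorem. ∎

## Appendix C: Proof of Corollary III.4

The lower bound is the first inequality of (10) for $(\ell',\kappa')$. Under (a), the upper bound follows from (10) and $c_{\rm opt}(\ell,\kappa')\le(\kappa'/\kappa)^2c_{\rm opt}(\ell,\kappa)$.

Assume (b). Let $\Theta(u)$ be the maximum of $\|(qu)_{[1,N]}\|$ over row polynomials $q$ with $\deg q<N$ and $\|q\|\le1$. Let $g$ be feasible in (7). Since $u_{\rm ini}=0$ and $\ell\ge N$,
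$$
(qu)_j=\sum_{t\in\mathcal I_L}g_t\,(qu^{\rm d})_{t+j-N}\qquad(1\le j\le N),
$$
and all the times $t+j-N$ lie in $\mathcal I_N$. Hence $\Theta(u)\le\|\mathscr M_L(g)\|\,\|\mathscr H_N(u^{\rm d})\|$, which gives
$$
\rho\,\Theta(u)\le\gamma\sigma E_\ell(u). \tag{19}
$$

Next apply Proposition IV.4 at the window $\ell'$, with $M=\ell'+N$ and $0\le E_0<E_{\ell'}(u)$. By (13a) and (2), $\|\phi\|_\infty\le2$. By (13b), the restriction of $\lambda\bar w^{\rm d}$ to $\mathcal I_{3M}$ then has norm at most $2\rho$.

This restriction is a combination of rows of the Hankel matrices of depth $3M$ that involves no future outputs. Its coefficients on $U_{\rm F}$ are those of the polynomial $q$ formed by the first $N$ terms of $\lambda^{\rm u}$. Projecting with $\Pi$ gives $\sigma\|q\|\le2\rho$.

Since the online past is zero, $\lambda\bar w=qu$ at all times up to $N$. Thus (13c) yields $E_0/30\le2\rho\,\Theta(u)/\sigma$. Together with (19), this gives $E_{\ell'}(u)\le60\gamma E_\ell(u)$.

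It follows that $\Omega(\ell',\kappa')\le60\gamma(\kappa'/\kappa)\,\Omega(\ell,\kappa)$. Applying (11) at $(\ell',\kappa')$ and then (12) proves the claim. ∎
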